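\documentclass{article}

\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{introthm}{Theorem}
\newtheorem{introcor}[introthm]{Corollary}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\E{\mathbb{E}}
\newcommand\Her{(\mathbb{M}_n)_{\mathrm{sa}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}

\title{Failure of the Lipschitz tail bound for non-Gaussian Wigner matrices}
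\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Diez and Jekel proved that tilting a tuple of $n\times n$ GUE matrices by $\exp(-n^2f)$, where $f$ is $L$-Lipschitz for the normalized trace norm, moves it by at most $L$ in operator norm. We show that among Wigner ensembles with i.i.d.\ centered subgaussian coordinates, only the Gaussian ones satisfy a dimension-free bound of this kind. For every other entry law and every $0<L\leq1$, some $L$-Lipschitz interaction creates an eigenvalue of order $L\sqrt n$. This order is optimal when the entry law is a Lipschitz image of a Gaussian.

For many laws the bound already fails for unitarily invariant single-trace interactions whose formula does not depend on $n$. If the entry law is not symmetric, then one matrix and an arbitrarily small $L$ suffice to give a norm of order $\sqrt n$. If it is symmetric, and is either nondegenerate with compact support or has a positive continuous density $\exp(-(a+o(1))|s|^p)$ with $p>2$, then a three-matrix interaction of suitable fixed strength gives a norm of at least $c\sqrt n/\log n$.
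\end{abstract}

\section{Introduction}

This note asks how far the operator-norm tail bound of Diez and Jekel \cite{DJ} extends beyond the Gaussian base measure. A self-adjoint matrix $x\in\Her$ has $n^2$ real \emph{coordinates}: the numbers $\sqrt n\,x_{jj}$ and, for $j<k$, the numbers $\sqrt{2n}\re x_{jk}$ and $\sqrt{2n}\im x_{jk}$. For a probability measure $\nu$ on $\R$, let $\gamma_\nu$ be the law of an $m$-tuple of matrices whose coordinates are all independent with law $\nu$. The standard normal law gives the GUE measure $\gamma$. We study the models
\begin{equation}\label{eq: model}
d\mu_{\nu,f}(x)=\frac1{C_{\nu,f}}\exp(-n^2f(x))\,d\gamma_\nu(x),\qquad C_{\nu,f}=\int\exp(-n^2f)\,d\gamma_\nu .
\end{equation}
The interaction $f:\Her^m\to\R$ is called $L$-Lipschitz if it is so for the norm $\norm{x}_1=\sum_j\tr_n|x_j|$, where $\tr_n$ is the normalized trace. We write $\norm{x}_\infty$ for the largest of the operator norms of the $x_j$. Throughout, $\nu$ is \emph{$\kappa$-subgaussian} for some $\kappa>0$, meaning that $\int e^{us}\,d\nu(s)\leq e^{\kappa^2u^2/2}$ for all real $u$. In particular $\nu$ is centered, $C_{\nu,f}$ is finite, and under $\gamma_\nu$ the operator norm is $O(1)$ with high probability.

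Two coupling theorems are known for these models. For standard normal $\nu$, \cite[Theorem~1]{DJ} couples $X\sim\mu_{\nu,f}$ with $W\sim\gamma_\nu$ so that $\norm{X-W}_\infty\leq L$. For strongly log-concave $\nu$, the theorem of Khudiakova, Maas, and Pedrotti \cite[Proposition~1.1]{KMP} gives a dimension-free bound for the normalized Hilbert--Schmidt norm $\norm{X-W}_2$. Thus one may choose the norm freely when the base measure is Gaussian \cite[Remark~3.5]{DJ}, and one may vary the base measure when the norm is Euclidean. In view of the universality of Wigner matrices, it is natural to hope for both at once, at least for the operator norm and for well-behaved $\nu$.

Our main result rules this out for every non-Gaussian $\nu$. We measure the distance from Gaussianity by
\begin{equation}\label{eq: discrepancy}
\delta(\nu)=\sup\left\{\int s\psi(s)\,d\nu(s):\ \psi\in C^2(\R),\ |\psi|,|\psi'|,|\psi''|\leq1,\ \int\psi'\,d\nu=0\right\}.
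\end{equation}
This quantity vanishes exactly when $\nu$ is Gaussian, possibly of variance zero (Lemma~\ref{lem: Stein}).

\begin{introthm}\label{thm: main}
Let $m=1$ and let $\nu$ be $\kappa$-subgaussian. There are constants $c,C>0$, depending only on $\kappa$, such that for every $n$ and every $0<L\leq1$ there is an $L$-Lipschitz $f$ for which $X\sim\mu_{\nu,f}$ satisfies
\[
\mathbb P\left(\norm{X}_\infty\geq c\,\delta(\nu)L\sqrt n-C\right)\geq1-2e^{-n}.
\]
Moreover, $\mu_{\nu,f}$ is within total variation distance $2e^{-n}$ of $\gamma_\rho$, for a law $\rho$ that does not depend on $n$ and has mean at least $c\,\delta(\nu)L$.
\end{introthm}

So the tail bound of \cite{DJ} characterizes the Gaussian among these ensembles. The same example shows that the bound of \cite{KMP} extends to no normalized Schatten norm $\norm{\cdot}_p$ with $p>2$, because $\norm{X-W}_p\geq n^{-1/p}\norm{X-W}_\infty$ for every coupling. In the other direction, we have the following extension of the Diez--Jekel theorem, which is the case $\theta=0$.

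\begin{introthm}\label{thm: upper}
Suppose that $\nu$ is the image of the standard normal law under a map $T$ such that $s\mapsto T(s)-s$ is $\theta$-Lipschitz. For all $m$ and $n$ and every $L$-Lipschitz $f$, there is a coupling of $X\sim\mu_{\nu,f}$ and $W\sim\gamma_\nu$ such that almost surely
\[
\norm{X-W}_\infty\leq L\left(1+\theta(2+\theta)\sqrt n\right).
\]
\end{introthm}

Every strongly log-concave law is a Lipschitz image of the Gaussian \cite{Caffarelli}, so it is covered by Theorem~\ref{thm: upper}. Together, the two theorems determine the order of the best possible bound. For $m=1$, let $M_n(\nu,L)$ be the supremum of $\E\norm{X}_\infty$, where $X\sim\mu_{\nu,f}$, over all $L$-Lipschitz $f$.

\begin{introcor}\label{cor: order}
The following hold uniformly in $n\geq1$ and $0<L\leq1$.
\begin{enumerate}[(1)]
\item If $\nu$ is a centered, non-Gaussian, Lipschitz image of the standard normal law, then $M_n(\nu,L)\asymp1+L\sqrt n$, with constants depending on $\nu$.
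\item If $\nu_\theta$ is the law of $\xi+\theta\sin\xi$ with $\xi$ standard normal, then $M_n(\nu_\theta,L)\asymp1+\theta L\sqrt n$ for $0\leq\theta\leq\theta_0$. Here $\theta_0>0$ and the constants are universal.
\end{enumerate}
\end{introcor}

The interaction in Theorem~\ref{thm: main} is built from the individual matrix entries. The interactions that motivate \cite{DJ} are traces of noncommutative functions, which are unitarily invariant and are given by one formula for all $n$. One might expect the bound to survive for this smaller class, especially when $\nu$ is symmetric and log-concave. It does not.

\begin{introthm}\label{thm: trace}
Let $\nu$ be subgaussian. In each of the following statements, the functions and constants do not depend on $n$, and the bound on $X\sim\mu_{\nu,f}$ holds with probability at least $1-3e^{-n}$ for all large $n$.
\begin{enumerate}[(1)]
\item Suppose that $\nu$ is not symmetric. For every $L>0$ there are a smooth convex $L$-Lipschitz function $\phi:\R\to\R$ and a constant $c>0$ such that the interaction $f(x)=\tr_n\phi(x)$ gives $\norm{X}_\infty\geq c\sqrt n$.
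\item Suppose that $\nu$ is symmetric and satisfies one of the following conditions:
\begin{enumerate}[(a)]
\item $\nu$ has compact support and is not a point mass;
\item $\nu$ has a density $e^{-v}$, where $v$ is continuous and $v(s)/|s|^p\to a$ as $|s|\to\infty$, for some $a>0$ and $p>2$.
\end{enumerate}
Then there are a smooth convex Lipschitz function $\varphi:\R\to\R$ and constants $\alpha,\beta,c>0$ such that the interaction
\[
f(x_1,x_2,x_3)=\tr_n\Big[\beta\varphi(x_1+x_2+x_3)-\alpha\sum_{j<k}\varphi(x_j-x_k)\Big]
\]
gives $\norm{X}_\infty\geq c\sqrt n/\log n$.
\end{enumerate}
\end{introthm}

For example, part (2) applies to the GUE with its coordinates conditioned to lie in $[-A,A]$, however large the fixed number $A$ is. It also applies to the density proportional to $\exp(-s^2/2-\varepsilon s^4)$, however small $\varepsilon>0$ is. Both laws are symmetric and strongly log-concave. The norm never exceeds order $\sqrt n$ (Remark~\ref{rem: order}), so part (1) is optimal and part (2) is optimal up to the logarithm. In part (2) we do not claim that the Lipschitz constant can be made small. Both parts follow from Theorem~\ref{thm: criterion}, which gives a necessary and sufficient condition for bounded norm within a family of such interactions.

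The idea behind Theorem~\ref{thm: main} is to replace $\nu$ by a tilt $\rho\propto e^{-g}\nu$. The gradient of the corresponding interaction is a Wigner matrix with coordinates $g'(s)$, and its operator norm is typically bounded precisely when $\int g'\,d\rho=0$. If $\nu$ is Gaussian, integration by parts then forces $\rho$ to be centered. For any other $\nu$ we can make $\rho$ non-centered, and a non-centered Wigner matrix has an eigenvalue of order $\sqrt n$ \cite{FK}. What remains is to extend the interaction from typical matrices to a globally Lipschitz function without changing the measure appreciably.

Theorem~\ref{thm: trace}(2) comes from frustration. The interaction pushes the three values of each coordinate apart. For a law on $[-A,A]$ they end up near $(A,A,-A)$ or $(-A,-A,A)$, up to order, so their sum cannot be small. The first term of $f$ penalizes large eigenvalues of $x_1+x_2+x_3$ only linearly. It is therefore cheapest to put most of this sum into a few very large eigenvalues.

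Several ingredients are classical. The characterization of the normal law by integration by parts is Stein's \cite{Stein}; it is closely related to Gauss's characterization through the maximum likelihood estimator of location \cite{Teicher}. The extension formula is McShane's \cite{McShane}. Lemma~\ref{lem: encoding} combines Maurey's empirical method \cite{Pisier} with the use of Gaussian perturbations and entropy duality in place of nets, for which see \cite{Zhivotovskiy}. Theorem~\ref{thm: upper} is a change of variables in \cite[Remark~3.5]{DJ}.

Norm bounds for non-convex polynomial potentials over Lebesgue measure were proved by Guionnet and Maurel-Segala \cite{GMS}. Tilts of Wigner matrices at speed $n$, which create outliers of order one, underlie the large deviation principles of Guionnet and Husson \cite{GH} and of Cook, Ducatez, and Guionnet \cite{CDG}. At speed $n^2$, it is well known that a random sign matrix can collapse onto a matrix with a single large eigenvalue; see for instance the discussion in \cite{Formal}. Here such eigenvalues are shown to be typical under Lipschitz interactions. We know of no earlier lower bounds of this kind.

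\section{Preliminaries}

We keep the normalizations of \cite{DJ}. For $x,y\in\Her$ we have $\norm{x}_p=(\tr_n|x|^p)^{1/p}$ and $\ip{x,y}_2=\tr_n(xy)$. Inner products of tuples are summed over the components, and $\Tr=n\tr_n$. For a single matrix,
\[
\norm{x}_1\leq\norm{x}_2\leq\norm{x}_\infty\leq\sqrt n\norm{x}_2,\qquad\norm{x}_2^2\leq\norm{x}_1\norm{x}_\infty .
\]
Lidskii's inequality \cite[Chapter~III]{Bhatia} implies that for Lipschitz $\varphi:\R\to\R$,
\begin{equation}\label{eq: Lidskii}
|\tr_n\varphi(x)-\tr_n\varphi(y)|\leq\Lip(\varphi)\norm{x-y}_1 .
\end{equation}

Let $\mathcal B$ be the orthonormal basis of $\Her$ consisting of the real matrices $\sqrt nE_{jj}$ and $\sqrt{n/2}(E_{jk}+E_{kj})$ and the imaginary matrices $i\sqrt{n/2}(E_{jk}-E_{kj})$, where $j<k$. Let $\mathcal B_0$ be the set of its $n(n+1)/2$ real elements. The coordinates of $x$ are the numbers $x[b]=n\ip{b,x}_2$, so that
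\[
x=\frac1n\sum_{b\in\mathcal B}x[b]\,b,\qquad n^2\norm{x}_2^2=\sum_{b\in\mathcal B}x[b]^2 .
\]
Let $J$ be the matrix all of whose coordinates equal $1$. We will use the fact that $J$ is large in operator norm but small in trace norm.

\begin{lemma}\label{lem: J}
Every $x\in\Her$ satisfies $|\sum_{b\in\mathcal B_0}x[b]|\leq n^{3/2}\norm{x}_\infty$. Moreover, $\norm{J}_\infty\geq\sqrt n/2$, and $\norm{J}_1\leq C(\log n)/\sqrt n$ for $n\geq2$, where $C$ is universal.
\end{lemma}

\begin{proof}
The matrix $J_0=\frac1n\sum_{b\in\mathcal B_0}b$ has diagonal entries $n^{-1/2}$ and off-diagonal entries $(2n)^{-1/2}$. It is positive semidefinite, so $\norm{J_0}_1=\tr_nJ_0=n^{-1/2}$. The first claim follows because $\sum_{b\in\mathcal B_0}x[b]=n^2\ip{J_0,x}_2$. Taking $x=J$ gives the second claim.

Finally, $J-J_0=i(2n)^{-1/2}A$, where $A_{jk}=\sgn(k-j)$. For each $\omega$ with $\omega^n=-1$, the vector $(\omega^k)_{k=1}^n$ is an eigenvector of the normal matrix $A$ with eigenvalue $(1+\omega)/(1-\omega)$. If $\omega=e^{\pm i(2l-1)\pi/n}$ with $1\leq2l-1\leq n$, this eigenvalue has modulus at most $n/(2l-1)$. Hence $\Tr|A|=O(n\log n)$.
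\end{proof}

We use three standard facts about subgaussian laws; see \cite[Chapter~2]{Vershynin}. A $\kappa$-subgaussian variable $Y$ satisfies $\E\exp(Y^2/4\kappa^2)\leq\sqrt2$. A centered variable with $|Y|\leq\kappa$ is $\kappa$-subgaussian. If $\nu$ is $\kappa$-subgaussian and $\rho\leq3\nu$ is a probability measure, then $\rho$ becomes $C\kappa$-subgaussian after centering, where $C$ is universal.

\begin{lemma}\label{lem: subgaussian}
Let $W\in\Her$ have independent $\kappa$-subgaussian coordinates, and let $R=20\kappa$. Then
\[
\E\left[\mathbf 1_{\norm{W}_\infty>R}\,\exp\left(\frac{n^2}{32\kappa^2}\tr_n\big(W^2\mathbf 1_{|W|>R}\big)\right)\right]\leq e^{-n}.
\]
In particular, $\mathbb P(\norm{W}_\infty>20\kappa)\leq e^{-n}$, and $\E\norm{W}_\infty\leq C\kappa$ for a universal $C$.
\end{lemma}

\begin{proof}
Let $N_k^2$ be the sum of the $k$ largest eigenvalues of $W^2$. Then $N_k$ is the maximum of
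\[
Y_{U,V}=\re\Tr(WUV^*)
\]
over $U,V\in\C^{n\times k}$, where $U$ is a contraction and $\Tr(V^*V)\leq1$. Each of these two unit balls has a $1/4$-net, in its own norm, with at most $9^{2nk}$ points. By bilinearity, $N_k$ is at most twice the maximum of $Y_{U,V}$ over the nets.

Put $K=(UV^*+VU^*)/2$. Then $Y_{U,V}=\sum_bW[b]\ip{b,K}_2$ and $\norm{K}_2^2\leq1/n$, so $Y_{U,V}$ is $(\kappa/\sqrt n)$-subgaussian. Therefore
\[
\E\exp(nN_k^2/16\kappa^2)\leq\sqrt2\cdot9^{4nk}\leq e^{10nk}.
\]
On the event that exactly $k\geq1$ singular values exceed $R$, the exponent in the statement equals $nN_k^2/32\kappa^2$, and $N_k^2\geq400k\kappa^2$. This event thus contributes at most $e^{10nk-12.5nk}$ to the expectation. Summing over $k\geq 1$ proves the inequality. The last two claims follow because the exponent is at least $\norm{W}_\infty^2/32\kappa^2$ when $\norm{W}_\infty>R$.
\end{proof}

\begin{lemma}\label{lem: Stein}
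A subgaussian law $\nu$ satisfies $\delta(\nu)=0$ if and only if it is Gaussian, possibly of variance zero.
\end{lemma}

\begin{proof}
A centered Gaussian law of variance $\sigma$ satisfies $\int s\psi\,d\nu=\sigma\int\psi'\,d\nu$, so $\delta(\nu)=0$. Conversely, suppose that $\delta(\nu)=0$. On $C_b^2(\R)$, the functional $\psi\mapsto\int s\psi\,d\nu$ then vanishes on the kernel of $\psi\mapsto\int\psi'\,d\nu$. Hence the first functional is $\sigma$ times the second, for some $\sigma\in\R$. Testing on $\cos us$ and $\sin us$ shows that the characteristic function satisfies $\hat\nu'(u)=-\sigma u\hat\nu(u)$. Thus $\hat\nu(u)=e^{-\sigma u^2/2}$.
\end{proof}

Finally, we write $H(Q\mid P)$ for relative entropy. We will use the Gibbs variational inequality
\begin{equation}\label{eq: Gibbs}
\log\int e^F\,dP\geq\int F\,dQ-H(Q\mid P),
\end{equation}
together with the facts that relative entropy is convex, is additive over products, and decreases under pushforward.

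\section{Proof of the main result via Lipschitz extension}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
\emph{Step 1: the tilted law.} Choose $\psi$ as in \eqref{eq: discrepancy} with $\int s\psi\,d\nu\geq\delta(\nu)/2$. For $0<\varepsilon\leq1/2$, to be fixed below, set
\[
g=-\log(1+\varepsilon\psi),\qquad d\rho=z^{-1}e^{-g}\,d\nu,\qquad z=\int(1+\varepsilon\psi)\,d\nu\in[\tfrac12,\tfrac32].
\]
Then $|g'|\leq2\varepsilon$ and $|g''|\leq4\varepsilon$. Since $\nu$ is centered and $\int\psi'\,d\nu=0$,
\begin{equation}\label{eq: two means}
\int g'\,d\rho=0,\qquad t:=\int s\,d\rho=\frac\varepsilon z\int s\psi\,d\nu\geq\frac{\varepsilon\delta(\nu)}3 .
\end{equation}
Because $\rho\leq3\nu$, the centered version of $\rho$ is $\kappa'$-subgaussian, where $\kappa'$ is a universal multiple of $\kappa$. Put $R=20\kappa'$ and fix
\[
\varepsilon=L\min\left\{\frac1{64\kappa'^2},\ \frac1{40+4R}\right\}.
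\]

Let $G(x)=n^{-2}\sum_bg(x[b])$, so that $d\gamma_\rho\propto e^{-n^2G}\,d\gamma_\nu$. The gradient $\nabla G(x)$ for $\ip{\cdot,\cdot}_2$ is the matrix with coordinates $g'(x[b])$. Taylor's formula gives
\begin{equation}\label{eq: Taylor}
G(x)-G(y)\leq\norm{\nabla G(y)}_\infty\norm{x-y}_1+2\varepsilon\norm{x-y}_2^2 .
\end{equation}
By \eqref{eq: two means}, under $\gamma_\rho$ the coordinates of $\nabla G(x)$ are independent, centered, and bounded by $2\varepsilon$. We apply Lemma~\ref{lem: subgaussian} to $\nabla G(x)$ and to $x-tJ$. It shows that the compact set
\[
\Omega=\{y:\ \norm{\nabla G(y)}_\infty\leq40\varepsilon,\ \norm{y-tJ}_\infty\leq R\}
\]
satisfies $\gamma_\rho(\Omega)\geq1-2e^{-n}>0$.

\emph{Step 2: the interaction.} Define
\[
f(x)=\min_{y\in\Omega}\big[G(y)+L\norm{x-y}_1\big].
\]
This function is $L$-Lipschitz, and $f\leq G$ on $\Omega$. We claim that for every $x$, with $w=x-tJ$,
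\begin{equation}\label{eq: comparison}
G(x)-f(x)\leq2\varepsilon\tr_n\big(w^2\mathbf 1_{|w|>R}\big).
\end{equation}
Let $y\in\Omega$. By \eqref{eq: Taylor} and the inequality $L\geq(40+4R)\varepsilon$,
\[
G(x)-G(y)-L\norm{x-y}_1\leq\frac{2\varepsilon}n\sum_{i=1}^n\sigma_i(\sigma_i-2R),
\]
where $\sigma_1\geq\dots\geq\sigma_n$ are the singular values of $x-y$. Let $\tau_1\geq\dots\geq\tau_n$ be those of $w$. Since $\norm{y-tJ}_\infty\leq R$, Weyl's inequality gives $\sigma_i\leq\tau_i+R$. The $i$th term of the sum is therefore nonpositive if $\tau_i\leq R$, and at most $(\tau_i+R)(\tau_i-R)\leq\tau_i^2$ otherwise. This proves \eqref{eq: comparison}. In particular, $f=G$ on $\Omega$.

\emph{Step 3: comparison of the measures.} We have $d\mu_{\nu,f}\propto e^{n^2(G-f)}\,d\gamma_\rho$. Split $\Omega^c$ according to whether $\norm{w}_\infty>R$. Using \eqref{eq: comparison}, Lemma~\ref{lem: subgaussian}, and $2\varepsilon\leq1/(32\kappa'^2)$, we obtain
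\[
\int_{\Omega^c}e^{n^2(G-f)}\,d\gamma_\rho\leq e^{-n}+\gamma_\rho\big(\norm{\nabla G}_\infty>40\varepsilon\big)\leq2e^{-n}.
\]
The integral over $\Omega$ equals $\gamma_\rho(\Omega)\geq1-2e^{-n}$, so $\mu_{\nu,f}(\Omega)\geq1-2e^{-n}$. The measures $\mu_{\nu,f}$ and $\gamma_\rho$ agree after conditioning on $\Omega$, so their total variation distance is at most $2e^{-n}$. Finally, by Lemma~\ref{lem: J} and \eqref{eq: two means}, every $x\in\Omega$ satisfies
\[
\norm{x}_\infty\geq t\norm{J}_\infty-R\geq\varepsilon\delta(\nu)\sqrt n/6-R.\qedhere
\]
\end{proof}

For the upper bound we need the Diez--Jekel theorem for a general norm. We recall the argument, which is the synchronous coupling of \cite{KMP}.

\begin{lemma}[{\cite[Remark~3.5]{DJ}}]\label{lem: any norm}
Let $\mathcal K\subseteq\Her^m$ be compact, convex, and symmetric. Suppose that $|F(x)-F(y)|\leq\max_{a\in\mathcal K}\ip{a,x-y}_2$ for all $x,y$. Then there is a coupling of $Z\sim\gamma$ and a variable $X'$ with law proportional to $e^{-n^2F}\gamma$ such that $X'-Z\in\mathcal K$ almost surely.
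\end{lemma}

\begin{proof}
First suppose that $F$ is smooth with bounded Hessian. Its gradient takes values in $\mathcal K$. Let $B_t$ be a Brownian motion with $B_1\sim\gamma$, and solve
\[
dX_t'=-(X_t'+\nabla F(X_t'))\,dt+\sqrt2\,dB_t,\qquad dZ_t=-Z_t\,dt+\sqrt2\,dB_t,
\]
where $X_0'=Z_0$ has law proportional to $e^{-n^2F}\gamma$. The first process is stationary, the second converges in law to $\gamma$, and
\[
X_t'-Z_t=-\int_0^te^{s-t}\nabla F(X_s')\,ds\in\mathcal K.
\]
Any weak limit point as $t\to\infty$ is a suitable coupling. A general $F$ is a uniform limit of its Gaussian convolutions, which satisfy the same hypothesis, and we take a further weak limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: upper}]
Let $T$ act on tuples coordinate by coordinate. Then $T(x)-T(y)=x-y+r$, where $\norm{r_j}_2\leq\theta\norm{x_j-y_j}_2$ for each $j$. Hence $F=f\circ T$ satisfies
\[
|F(x)-F(y)|\leq L\sum_j\big(\norm{x_j-y_j}_1+\theta\norm{x_j-y_j}_2\big).
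\]
This is the hypothesis of Lemma~\ref{lem: any norm} for
\[
\mathcal K=\{a+a':\ \norm{a_j}_\infty\leq L\text{ and }\norm{a_j'}_2\leq\theta L\text{ for all }j\}.
\]
The resulting coupling satisfies $\norm{X_j'-Z_j}_\infty\leq L+\theta L\sqrt n$ and $\norm{X_j'-Z_j}_2\leq(1+\theta)L$. The variables $X=T(X')$ and $W=T(Z)$ have laws $\mu_{\nu,f}$ and $\gamma_\nu$, and
\[
\norm{X_j-W_j}_\infty\leq\norm{X_j'-Z_j}_\infty+\theta\sqrt n\norm{X_j'-Z_j}_2\leq L\left(1+\theta(2+\theta)\sqrt n\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor: order}]
A centered Lipschitz image of the standard normal law is subgaussian, with $\kappa$ equal to the Lipschitz constant of the map. The upper bounds therefore follow from Theorem~\ref{thm: upper} and Lemma~\ref{lem: subgaussian}.

For the lower bounds, the choice $f=0$ gives $M_n(\nu,L)\geq\E\norm{W}_2\geq\int|s|\,d\nu$. Theorem~\ref{thm: main} gives $M_n(\nu,L)\geq(1-2/e)(c\,\delta(\nu)L\sqrt n-C)$. A convex combination of these two bounds, together with Lemma~\ref{lem: Stein}, proves (1). It also proves (2) once we show that $\delta(\nu_\theta)\geq c\theta$ for small $\theta$.

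Let $Y=\xi+\theta\sin\xi$ and $\psi(s)=\sin s-a_\theta\sin2s$, where $a_\theta=\E\cos Y/(2\E\cos2Y)$. Then $\E\psi'(Y)=0$, and $a_\theta\to e^{3/2}/2$ as $\theta\to0$. Gaussian integration by parts gives
\[
\frac1\theta\E[Y\psi(Y)]=\E\big[\cos\xi\,\psi'(Y)+\sin\xi\,\psi(Y)\big]\longrightarrow1-\frac{3e}4-\frac{e^{-3}}4\neq0 .
\]
A fixed multiple of $\psi$ is admissible in \eqref{eq: discrepancy} for all small $\theta$, so the claim follows.
\end{proof}

\section{Single-trace interactions via entropy duality}

We call $\varphi:\R\to\R$ an \emph{$R$-truncated square} if it is $3R$-Lipschitz and
\[
\min(\lambda^2,R|\lambda|)\leq\varphi(\lambda)\leq\lambda^2\qquad\text{for all }\lambda\in\R .
\]
Smooth convex examples exist. Take $\varphi(0)=\varphi'(0)=0$, and let $\varphi''$ be a smooth function with values in $[0,2]$ that equals $2$ on $[-R,R]$ and vanishes outside $[-3R/2,3R/2]$.

Write $\Sigma(x)=x_1+\dots+x_m$, for tuples of either matrices or numbers. For $\alpha,\beta>0$ we consider
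\begin{equation}\label{eq: family}
f(x)=\tr_n\Big[\beta\varphi(\Sigma(x))-\alpha\sum_{j<k}\varphi(x_j-x_k)\Big].
\end{equation}
By \eqref{eq: Lidskii}, this interaction is $3R(\beta+(m-1)\alpha)$-Lipschitz. When $m=1$, the sum over $j<k$ is empty. For $s\in\R^m$ and $t\in\R$, set
\[
D(s)=\sum_{j<k}(s_j-s_k)^2,\qquad w_t(s)=e^{-\beta(\Sigma(s)-t)^2+\alpha D(s)},\qquad q(t)=\int w_t\,d\nu^{\otimes m}.
\]
If $m\geq2$, we assume that $\int e^{us^2}\,d\nu(s)<\infty$ for every $u$. In all cases, $q$ is then positive and smooth, and it decays faster than any exponential. Let $q_*$ be its maximum and let $t_*$ be a maximizer. We choose $t_*=0$ whenever this is possible.

Let $\rho=q_*^{-1}w_{t_*}\nu^{\otimes m}$. Since $q'(t_*)=0$, the variable $\Sigma(s)-t_*$ is centered under $\rho$. The variables $s_j-s_k$ are centered as well, because $\rho$ is exchangeable. All of these variables have Gaussian tails, so they are $\kappa_*$-subgaussian for some $\kappa_*>0$.

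\begin{theorem}\label{thm: criterion}
In this setting, let $R\geq\max(20\kappa_*,14/\sqrt\beta)$, let $\varphi$ be an $R$-truncated square, and let $f$ be given by \eqref{eq: family}. There are constants $c,C>0$ such that, for all large $n$, the tuple $X\sim\mu_{\nu,f}$ satisfies the following with probability at least $1-3e^{-n}$.
\begin{enumerate}[(1)]
\item If $q(0)=q_*$, then $\norm{X}_\infty\leq C$.
\item If $q(0)<q_*$, then $\norm{X}_\infty\geq c\sqrt n/\log n$.
\item If $t_*$ is the only maximizer of $q$, then $\norm{X}_\infty\geq|t_*|\sqrt n/(4m)$.
\end{enumerate}
\end{theorem}

For example, let $m=1$ and let $\nu$ be uniform on $\{-1,1\}$. Then $q(t)=e^{-\beta(1+t^2)}\cosh(2\beta t)$, so the norm stays bounded exactly when $\beta\leq1/2$.

In the proof we split off the part $h$ of $\Sigma(x)$ that comes from its large eigenvalues. This part depends on $x$, so we cannot directly integrate over the coordinates one at a time. The next lemma replaces $h$ by a matrix that is independent of $x$, at a cost linear in $\norm{h}_1$.

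\begin{lemma}\label{lem: encoding}
For every $n$ and every $\beta>0$, there is a probability measure $\Pi$ on $\Her$ such that for all $x,h\in\Her$,
\[
\exp\left(-\beta n^2\norm{x-h}_2^2-7\sqrt\beta\,n^2\norm{h}_1\right)\leq e^{7n}\int\exp\left(-\beta n^2\norm{x-z}_2^2\right)d\Pi(z).
\]
\end{lemma}

\begin{proof}
By scaling, we may assume that $\beta=1$. Let $\zeta,\zeta'$ be independent vectors in $\C^n$ with density proportional to $e^{-n|\zeta|^2}$, so that $\E|\zeta|^2=1$. For $u,v\in\C^n$ with $|u|,|v|\leq1$, let $P_{u,v}$ be the law of the self-adjoint part of $(u+\zeta)(v+\zeta')^*$. Its mean is $(uv^*+vu^*)/2$, and
\[
\int\Tr(z^2)\,dP_{u,v}(z)\leq(1+|u|^2)(1+|v|^2)\leq4,\qquad H(P_{u,v}\mid P_{0,0})\leq n(|u|^2+|v|^2)\leq2n .
\]
Set $\Pi=\sum_{k\geq1}2^{-k}P_{0,0}^{*k}$, where $*k$ denotes the $k$th convolution power.

Given $h$, write $h=\sum_i\lambda_iu_iu_i^*$ with orthonormal vectors $u_i$. Put $k=\lfloor\Tr|h|\rfloor+1$ and
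\[
P=\sum_i\frac{|\lambda_i|}kP_{u_i,\,\sgn(\lambda_i)u_i}+\left(1-\frac{\Tr|h|}k\right)P_{0,0},\qquad Q=P^{*k}.
\]
The measure $P$ has mean $h/k$. Hence $Q$ has mean $h$, and
\[
\int\Tr(x-z)^2\,dQ(z)\leq\Tr(x-h)^2+4k .
\]
Also, $H(Q\mid\Pi)\leq kH(P\mid P_{0,0})+k\log2\leq3nk$. Inequality \eqref{eq: Gibbs} now yields
\[
\log\int e^{-n\Tr(x-z)^2}\,d\Pi(z)\geq-n\Tr(x-h)^2-7nk .
\]
Since $k\leq n\norm{h}_1+1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: criterion}]
\emph{Step 1: a lower bound for the partition function.} For a tuple $x$, write $x[b]=(x_1[b],\dots,x_m[b])$. Let $\gamma_\rho$ be the measure under which these vectors are independent with law $\rho$. Then
\[
\frac{d\gamma_\rho}{d\gamma_\nu}(x)=q_*^{-n^2}\exp\Big(-\beta n^2\norm{\Sigma(x)-t_*J}_2^2+\alpha n^2\sum_{j<k}\norm{x_j-x_k}_2^2\Big).
\]
Consider the event that $\Sigma(x)-t_*J$ and all the differences $x_j-x_k$ have operator norm at most $R$. By Lemma~\ref{lem: subgaussian}, it has $\gamma_\rho$-probability at least $1/2$ for large $n$. Since $\varphi(\lambda)=\lambda^2$ on $[-R,R]$, inequality \eqref{eq: Lidskii} shows that on this event
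\[
f(x)\leq\beta\norm{\Sigma(x)-t_*J}_2^2+3\beta R|t_*|\norm{J}_1-\alpha\sum_{j<k}\norm{x_j-x_k}_2^2 .
\]
Consequently,
\begin{equation}\label{eq: partition}
C_{\nu,f}\geq\tfrac12\,q_*^{n^2}\exp\big(-3\beta R|t_*|\,n^2\norm{J}_1\big).
\end{equation}
By Lemma~\ref{lem: J}, the right-hand side is $q_*^{n^2}e^{-o(n^2)}$.

\emph{Step 2: the large eigenvalues have small trace norm.} Define
\[
h(x)=\Sigma(x)\mathbf 1_{|\Sigma(x)|>R},\qquad r(x)=\alpha\sum_{j<k}\tr_n\big[(x_j-x_k)^2-\varphi(x_j-x_k)\big]\geq0 .
\]
The lower bound on $\varphi$ gives
\begin{equation}\label{eq: f lower}
f(x)\geq\beta\norm{\Sigma(x)-h(x)}_2^2+\beta R\norm{h(x)}_1-\alpha\sum_{j<k}\norm{x_j-x_k}_2^2+r(x).
\end{equation}
Put $\Theta(x)=\frac12\beta R\norm{h(x)}_1+r(x)$. Since $\frac12\beta R\geq7\sqrt\beta$, we may apply Lemma~\ref{lem: encoding} to the pair $\Sigma(x)$, $h(x)$ to obtain
\begin{equation}\label{eq: mixture}
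\exp\big(n^2(\Theta(x)-f(x))\big)\leq e^{7n}\int\prod_{b\in\mathcal B}w_{z[b]}(x[b])\,d\Pi(z).
\end{equation}
For fixed $z$, the product has $\gamma_\nu$-integral $\prod_bq(z[b])\leq q_*^{n^2}$. By \eqref{eq: partition} and Markov's inequality,
\begin{equation}\label{eq: Theta}
\mathbb P\Big(\Theta(X)\leq3\beta R|t_*|\norm{J}_1+\frac8n\Big)\geq1-2e^{-n}.
\end{equation}

\emph{Step 3: proof of (1).} Here $t_*=0$. On the event in \eqref{eq: Theta}, we have $\Tr|h(X)|\leq16/(\beta R)$, which bounds $\norm{\Sigma(X)}_\infty$. We also have $nr(X)\leq8$. Since $\varphi(\lambda)\leq3R|\lambda|$, every eigenvalue $\lambda$ of $X_j-X_k$ then satisfies $\lambda^2-3R|\lambda|\leq8/\alpha$. The claim follows from the identity $mX_j=\Sigma(X)+\sum_k(X_j-X_k)$.

\emph{Step 4: proof of (2).} Let $0<\eta<1$. If $\norm{h(x)}_2\leq\eta$, then
\[
\norm{\Sigma(x)-h(x)}_2^2\geq\norm{\Sigma(x)}_2^2-2\eta\norm{\Sigma(x)}_2\geq(1-\eta)\norm{\Sigma(x)}_2^2-\eta .
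\]
Hence \eqref{eq: f lower} gives
\[
\int_{\norm{h(x)}_2\leq\eta}e^{-n^2f}\,d\gamma_\nu\leq q_\eta^{n^2},\qquad q_\eta=e^{\beta\eta}\int e^{-\beta(1-\eta)\Sigma(s)^2+\alpha D(s)}\,d\nu^{\otimes m}(s).
\]
As $\eta\to0$ we have $q_\eta\to q(0)<q_*$, so we can fix $\eta$ with $q_\eta<q_*$. By \eqref{eq: partition}, the event $\norm{h(X)}_2\leq\eta$ has probability at most $e^{-cn^2}$ for large $n$.

On the event in \eqref{eq: Theta}, Lemma~\ref{lem: J} gives $\norm{h(X)}_1\leq C(\log n)/\sqrt n$. Thus, with probability at least $1-3e^{-n}$,
\[
m\norm{X}_\infty\geq\norm{h(X)}_\infty\geq\frac{\norm{h(X)}_2^2}{\norm{h(X)}_1}\geq\frac{\eta^2\sqrt n}{C\log n}.
\]

\emph{Step 5: proof of (3).} We may assume that $t_*>0$, since the negative case is symmetric and the case $t_*=0$ is trivial. On $(-\infty,3t_*/4]$, the supremum of $q$ is less than $q_*$, and $q$ decays faster than any exponential. Hence for small $\eta>0$,
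\[
\sup_{t\in\R}e^{-\eta t}q(t)\leq e^{-3\eta t_*/4}q_* .
\]
Fix such an $\eta$. Completing the square, with $t'=t-\eta/(2\beta)$, we find that for every $t$,
\[
\int e^{-\eta\Sigma(s)}w_t(s)\,d\nu^{\otimes m}(s)=e^{-\eta t'-\eta^2/(4\beta)}q(t')\leq e^{-3\eta t_*/4}q_* .
\]
Let $\Lambda(x)=\sum_{b\in\mathcal B_0}\Sigma(x)[b]$. We multiply \eqref{eq: mixture} by $e^{-\eta\Lambda(x)}$, drop the term $\Theta\geq0$, integrate, and divide by \eqref{eq: partition}. This gives
\[
\E e^{-\eta\Lambda(X)}\leq\exp\left(-\tfrac34\eta t_*|\mathcal B_0|+o(n^2)\right).
\]
So $\Lambda(X)\geq t_*|\mathcal B_0|/2\geq t_*n^2/4$ with probability at least $1-e^{-cn^2}$ for large $n$. On this event, Lemma~\ref{lem: J} gives $\norm{\Sigma(X)}_\infty\geq t_*\sqrt n/4$.
\end{proof}

It remains to locate the maximizers of $q$.

\begin{proof}[Proof of Theorem~\ref{thm: trace}(1)]
Take $m=1$ and let $A=2\int|s|\,d\nu$. For small $\beta$, we have $q\geq1/2$ on $[-A,A]$. Whenever $q(t)\geq1/2$, the probability measure $\rho_t=w_t\nu/q(t)$ satisfies $\rho_t\leq2\nu$. A maximizer $t$ of $q$ has $q(t)\geq1/2$ and equals the mean of $\rho_t$, so it lies in $[-A,A]$. On this interval, for small $\beta$,
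\[
(\log q)''(t)=-2\beta+4\beta^2\Var(\rho_t)\leq-2\beta+8\beta^2\int s^2\,d\nu<0 .
\]
The maximizer is therefore unique.

Next, $q'(0)=2\beta\int se^{-\beta s^2}\,d\nu(s)$. The integral is analytic in $\beta$ near $0$, with Taylor coefficients $(-1)^k\int s^{2k+1}\,d\nu/k!$. A subgaussian law is determined by its moments, and $\nu$ is not symmetric, so these coefficients do not all vanish. Hence $q'(0)\neq0$, and so $t_*\neq0$, for all sufficiently small $\beta>0$.

Since $\rho\leq2\nu$, we can take $\kappa_*$ to be bounded as $\beta\to0$. Thus Theorem~\ref{thm: criterion}(3) applies with $R=14/\sqrt\beta$ for small $\beta$. If $\varphi$ is a smooth convex $R$-truncated square, then $\phi=\beta\varphi$ is $42\sqrt\beta$-Lipschitz, and this constant is at most $L$ for small $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: trace}(2)]
Take $m=3$. In both cases, $\int e^{us^2}\,d\nu<\infty$ for all $u$. Let $P_\alpha$ be the probability measure proportional to $e^{\alpha D}\nu^{\otimes3}$. We claim that there are constants $0<\eta<B$ and scales $\ell=\ell(\alpha)>0$ such that
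\begin{equation}\label{eq: frustration}
P_\alpha\big(\eta\leq|\Sigma(s)|/\ell\leq B\big)\to1\qquad\text{as }\alpha\to\infty .
\end{equation}

In case (a), take $\ell=1$, and let $[-A,A]$ be the convex hull of the support. The function $D$ is strictly convex in each variable. Its maximizers on $[-A,A]^3$ are therefore the six vertices whose entries are not all equal. They lie in the support of $\nu^{\otimes3}$ and satisfy $|\Sigma|=A$. Since $P_\alpha$ concentrates near them, \eqref{eq: frustration} holds.

In case (b), define $\ell$ by $\alpha=\ell^{p-2}$. Under $P_\alpha$, the vector $y=s/\ell$ has density proportional to
\[
\exp\Big(\ell^p\Big[D(y)-\sum_j\ell^{-p}v(\ell y_j)\Big]\Big).
\]
As $\ell\to\infty$, the function $\ell^{-p}v(\ell u)$ converges locally uniformly to $a|u|^p$, and it is bounded below by $a|u|^p/2-C$. By Laplace's method, $y$ concentrates near the compact set of maximizers of
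\[
\Phi(y)=D(y)-a\sum_j|y_j|^p .
\]
It suffices to show that $\Sigma$ does not vanish on this set. Suppose that $y$ is a maximizer with $\Sigma(y)=0$. Since $D(y)=3\sum_jy_j^2-\Sigma(y)^2$, the critical point equations read $6y_j=ap|y_j|^{p-2}y_j$. So all nonzero entries of $y$ have the same modulus. Also $y\neq0$, because $p>2$ implies $\max\Phi>0$. Hence $y$ is a permutation of $(u,-u,0)$ for some $u>0$. But for small $\varepsilon\neq0$,
\[
\Phi(u,-u,\varepsilon)-\Phi(u,-u,0)=2\varepsilon^2-a|\varepsilon|^p>0,
\]
which is a contradiction. This proves \eqref{eq: frustration}.

Now take $\beta=\lambda/\ell^2$, with $\lambda>0$ to be chosen. Up to a factor that does not depend on $t$, the function $q(t)$ equals
\[
\tilde q(t)=\int e^{-\lambda(\Sigma(s)-t)^2/\ell^2}\,dP_\alpha(s).
\]
By \eqref{eq: frustration}, $\tilde q(0)\leq e^{-\lambda\eta^2}+o(1)$ as $\alpha\to\infty$. On the other hand, $[-B,B]$ is covered by at most $2B\sqrt\lambda+1$ intervals of length $\lambda^{-1/2}$. Taking $t/\ell$ in the one that is most likely to contain $\Sigma(s)/\ell$, we get
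\[
\max_t\tilde q(t)\geq\frac{1-o(1)}{e\,(2B\sqrt\lambda+1)}.
\]
Choosing first $\lambda$ and then $\alpha$ large gives $q(0)<q_*$. We conclude by Theorem~\ref{thm: criterion}(2), applied with a smooth convex $R$-truncated square.
\end{proof}

\begin{remark}\label{rem: order}
For fixed $\kappa$, $m$, and $L$, no $L$-Lipschitz interaction produces a norm of order larger than $\sqrt n$. Indeed, normalize $f(0)=0$ and write $\norm{x}_2^2=\sum_j\norm{x_j}_2^2$, so that $|f(x)|\leq L\sqrt m\norm{x}_2$. Jensen's inequality gives $C_{\nu,f}\geq e^{-Cn^2}$, while
\[
\int\exp(n^2\norm{x}_2^2/4\kappa^2)\,d\gamma_\nu\leq2^{mn^2/2}.
\]
It follows that for a large enough constant $C'$, we have $\norm{X}_\infty\leq\sqrt n\norm{X}_2\leq C'\sqrt n$ with probability at least $1-e^{-n^2}$.
\end{remark}

\begin{remark}
The logarithm in Theorem~\ref{thm: trace}(2) comes only from the imaginary part of $J$. For real symmetric Wigner matrices, replace $\mathcal B$ by $\mathcal B_0$ and $J$ by $J_0$, and replace the powers $q_*^{n^2}$ by $q_*^{|\mathcal B_0|}$. The proof is otherwise the same, since the imaginary coordinates of $z$ in Lemma~\ref{lem: encoding} contribute factors that are at most $1$. Because $\norm{J_0}_1=n^{-1/2}$, the conclusion becomes $\norm{X}_\infty\geq c\sqrt n$. We do not know whether the logarithm can be removed in the complex case.
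\end{remark}

\begin{remark}
If $\nu$ is symmetric and log-concave and $m=1$, then $q$ is even and log-concave, so Theorem~\ref{thm: criterion}(1) applies for every $\beta$. For these laws, the examples in Theorem~\ref{thm: criterion} therefore need several matrices. Two questions about invariant interactions remain open. The first is whether every symmetric non-Gaussian subgaussian law, for instance a mixture of two centered Gaussians, admits a single-trace counterexample. The second is whether any symmetric law admits one with arbitrarily small Lipschitz constant. Without invariance, Theorem~\ref{thm: main} provides counterexamples in both situations.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Bhatia}
R.~Bhatia, \emph{Matrix Analysis}, Graduate Texts in Mathematics 169, Springer, 1997.

\bibitem{Caffarelli}
L.~A. Caffarelli, Monotonicity properties of optimal transportation and the FKG and related inequalities, \emph{Comm. Math. Phys.} 214 (2000), 547--563.

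\bibitem{CDG}
N.~A. Cook, R.~Ducatez, and A.~Guionnet, Full large deviation principles for the largest eigenvalue of sub-Gaussian Wigner matrices, arXiv:2302.14823.

\bibitem{DJ}
C.-P. Diez and D.~Jekel, A tail bound for multi-matrix models with Lipschitz interaction, arXiv:2610.05660.

\bibitem{Formal}
\emph{Formal large deviation principle for sub-Gaussian Wigner matrices}, preprint, arXiv:2612.48245.

\bibitem{FK}
Z.~F\"uredi and J.~Koml\'os, The eigenvalues of random symmetric matrices, \emph{Combinatorica} 1 (1981), 233--241.

\bibitem{GH}
A.~Guionnet and J.~Husson, Large deviations for the largest eigenvalue of Rademacher matrices, \emph{Ann. Probab.} 48 (2020), 1436--1465.

\bibitem{GMS}
A.~Guionnet and \'E.~Maurel-Segala, Matrix models at low temperature, arXiv:2210.05239.

\bibitem{KMP}
K.~A. Khudiakova, J.~Maas, and F.~Pedrotti, $L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model, arXiv:2402.04151.

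\bibitem{McShane}
E.~J. McShane, Extension of range of functions, \emph{Bull. Amer. Math. Soc.} 40 (1934), 837--842.

\bibitem{Pisier}
G.~Pisier, Remarques sur un r\'esultat non publi\'e de B.~Maurey, \emph{S\'eminaire d'Analyse Fonctionnelle} 1980--1981, \'Ecole Polytechnique, Exp.~V.

\bibitem{Stein}
C.~Stein, \emph{Approximate Computation of Expectations}, IMS Lecture Notes--Monograph Series 7, 1986.

\bibitem{Teicher}
H.~Teicher, Maximum likelihood characterization of distributions, \emph{Ann. Math. Statist.} 32 (1961), 1214--1222.

\bibitem{Vershynin}
R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{Zhivotovskiy}
N.~Zhivotovskiy, Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle, \emph{Electron. J. Probab.} 29 (2024).

\end{thebibliography}

\end{document}
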